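# Quantizer Scheduling and Controller Synthesis for Linear Systems with Delayed Quantized Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially observed linear Gaussian system is controlled through quantizers that differ in resolution, price and delay, so that measurements may arrive out of order. We consider the case in which the measured outputs themselves are compared with thresholds, placed by the controller from the data already delivered. The initial state is nondegenerate, and the sensor noises are independent and nondegenerate.

To every offline schedule that uniformly observes the $n$ non-decaying modes we attach a margin, defined by linear inequalities and proportional to the numbers of thresholds. For a stabilizable plant, mean-square stabilization requires a margin above $1$ and is possible with a margin above $11(4+n\ln 4n)$. This determines the required resolution to within $O(\log n)$ bits, for any number of outputs and uniformly in the plant and the delays.

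For the finite-horizon LQG cost with one quantizer per step, we give offline Riccati bounds from above and below. They agree up to an absolute number of bits when each quantization step, or each innovation, is at most of the order of the sensor noise. We also exhibit two quantizers that stabilize a plant in alternation although neither does so alone.

## 1. Introduction

When measurements reach a controller over a network, a finer quantizer is often slower and more expensive than a coarse one. Maity and Tsiotras [1] formulated the resulting scheduling problem for Linear-Quadratic-Gaussian (LQG) systems. They set aside quantization of the output as intractable. Following Borkar and Mitter [2], they quantized the Kalman innovation instead and obtained an optimal offline schedule. That architecture needs a filter at the sensor. It also never corrects past quantization errors, which unstable modes then amplify.

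With an unrestricted encoder, stabilizability is governed by the product of the unstable eigenvalues [3], and a constant delay does not change the required rate [4]. These results do not apply to a sensor that only compares its current reading with thresholds. For adjustable quantizers [5], sufficient conditions for output feedback are given in [6, 7]. They add up worst-case quantization errors and have no matching converse.

Riccati recursions for quantized filtering, such as that of [8], rest on a Gaussian approximation that can fail [9]. Cramér–Rao bounds for quantized measurements appear in [10], and log-concavity of the posterior is used for scalar plants in [11].

Closest to our stabilization problem is the search for one number by comparisons with delayed answers, solved in [12, 13]. Those solutions count intervals on a line. With several modes and sensors, the uncertainty is a polyhedron whose shape depends on the schedule, and each quantizer's range depends on what the others have delivered.

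**Contributions.** Our main result, Theorem 4.1, characterizes the stabilizing schedules of each individual plant, up to a factor in the numbers of thresholds that depends only on the number of non-decaying modes. It covers multiple outputs, aperiodic schedules, out-of-order arrivals and Gaussian noise. Theorem 4.6 encloses the optimal LQG cost of a schedule between two offline recursions, without any approximation of the posterior. Corollary 4.7 shows that, for stabilization, adaptive selection gains over a fixed round robin at most a factor independent of the delays.

The sufficiency proof uses consistent reconstruction from dithered measurements. For fixed step sizes this is studied in [14, 15], and it is related to the bound of [16] for linear programs with random costs. Here the step sizes depend on earlier dithers, and Lemma 2.1 handles this dependence. The treatment of unbounded noise adapts the zooming of [5] and the magnitude tests of [4].

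Section 2 collects background, and Section 3 states the problem. Section 4 contains the main results. Sections 5 and 6 give special cases and an example, and Section 7 concludes.

## 2. Preliminaries

*Fact 1* (Auerbach; see [17]). An $n$-dimensional normed space has a basis of unit vectors in which every coordinate of every $h$ is at most $\|h\|$ in modulus.

*Fact 2* [18, 19]. A linear functional $Y$ of a Gaussian vector conditioned on a convex set is log-concave. Every log-concave $Y$ satisfies $\mathsf E(Y-\mathsf EY)^4\le 9(\operatorname{Var}Y)^2$.

*Fact 3* (van Trees; see [20]). Let $\omega$ be Gaussian and let $Z$ have a smooth likelihood given $\omega$. If the joint score $\nabla_\omega\ln p(\omega,Z)$ has finite covariance $\mathcal J$, then $\mathsf E\operatorname{Cov}(\omega\mid Z)\succeq\mathcal J^{-1}$.

**Lemma 2.1.** *Let $p\ge2$ and let $(\mathcal H_j)$ be a filtration. Let $\xi_j$ be uniform on $[0,1]$, $\mathcal H_j$-measurable and independent of $\mathcal H_{j-1}$. Let $S_j\ge0$ be $\mathcal H_{j-1}$-measurable, with $\mathsf P(S_j>u)\le u^{-p}$ for all $u>0$. Then, for constants $y_1,\dots,y_N\ge0$,*
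$$\mathsf P(S_j\xi_j\ge y_j\text{ for all }j\le N)\le\Big(1+\frac{\sum_jy_j}{p+1}\Big)^{-p}.$$

*Proof.* Let $G_j$ be the probability that the first $j$ inequalities hold. The decreasing rearrangement of $S_j$ is at most $u^{-1/p}$, so
$$G_j\le\int_0^{G_{j-1}}(1-y_ju^{1/p})_+\,du.$$
Put $y=y_jG_{j-1}^{1/p}$. The integral equals $G_{j-1}(1-\frac{py}{p+1})$ if $y\le1$, and $G_{j-1}y^{-p}/(p+1)$ if $y\ge1$.

Both values are at most $G_{j-1}(1+\frac y{p+1})^{-p}$. The first case is Bernoulli's inequality, and the second follows from $(\frac1y+\frac1{p+1})^p\le e\le p+1$. Hence $G_j^{-1/p}\ge G_{j-1}^{-1/p}+y_j/(p+1)$. Summing over $j$ proves the lemma. ∎

## 3. Problem Formulation

Consider the system
$$X_{t+1}=AX_t+BU_t+W_t,\qquad Y_t=CX_t+\nu_t.$$
Here $X_0\sim\mathcal N(0,\Sigma_x)$ with $\Sigma_x\succ0$, and $W_t\sim\mathcal N(0,\mathcal W)$. The $a$-th component of $\nu_t$ is $\mathcal N(0,V_a)$ with $V_a>0$. All these variables are independent. We write $C_a$ for the $a$-th row of $C$.

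There are $M$ quantizers. Quantizer $i$ has price $\lambda_i$ and delay $d_i\ge0$, and it compares output $a$ with $k_{i,a}\ge0$ thresholds. Let $\bar d=\max_id_i$. A *schedule* $\theta$ specifies offline the set $\theta_t$ of quantizers used at time $t$. In [1] each $\theta_t$ is a singleton.

A *query* is a triple $q=(t,i,a)$ with $i\in\theta_t$ and $k_{i,a}\ge1$. We write $t_q,a_q,k_q,d_q,V_q$ for its parameters and $Y_q$ for the scalar it measures. Its *answer* identifies which of the $k_q+1$ intervals contains $Y_q$, and is delivered at time $t_q+d_q$. Define the transitive relation
$$q'\prec q\iff t_{q'}+d_{q'}<t_q.$$

A *policy* may use an independent random seed. Let $\mathcal F_t$ be generated by the seed and the answers delivered before time $t$. The thresholds at time $t$ are $\mathcal F_t$-measurable, and $U_t$ is $\mathcal F_{t+1}$-measurable. This is the information pattern of the selector and controller in [1], except that the thresholds can now be moved.

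A policy is *stabilizing* if $\sup_t\mathsf E(|X_t|^2+|U_t|^2)<\infty$. Over a horizon $T$, its cost is
$$J=\mathsf E\Big[\sum_{t<T}(X_t^\top Q_1X_t+U_t^\top RU_t)+X_T^\top Q_2X_T\Big]+\sum_{t<T}\sum_{i\in\theta_t}\lambda_i,$$
with $Q_1,Q_2\succeq0$ and $R\succ0$. The infimum over policies is denoted by $J^*(\theta)$.

Let $\mathcal E$ and $\mathcal E_u$ be the spectral subspaces of $A$ for the eigenvalues of modulus $\ge1$ and $>1$, respectively. Let $n=\dim\mathcal E$, and take $n\ge1$ in all statements on stabilization. Negative powers of $A$ act on $\mathcal E$. Each query defines a functional on $\mathcal E$,
$$c_q=C_{a_q}A^{t_q}.$$

A schedule is *observing* if, for some $H_0$, the functionals of any $H_0$ consecutive steps span the dual of $\mathcal E$. A window has only finitely many possible patterns, so there is then an $\alpha>0$ with
$$\sum_{s\le t_q<s+H_0}|c_qx|\ge\alpha|A^sx|\qquad(s\ge0,\ x\in\mathcal E).\tag{1}$$

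## 4. Stabilization, Cost and Quantizer Selection

### 4.1 The Margin of a Schedule

Let $\mathcal P_H(q)=\{q'\prec q:t_{q'}\ge t_q-H\}$. By *weights* we mean numbers $m_q$ bounded away from $0$ and $\infty$. The *margin* $v(\theta)$ is the supremum of all $v$ for which there are weights and an integer $H$ such that
$$v\,m_q|c_qx|\le\sum_{q'\in\mathcal P_H(q)}k_{q'}m_{q'}|c_{q'}x|\qquad(x\in\mathcal E,\ t_q\ge H).\tag{2}$$
One may think of $1/m_q$ as the range that query $q$ must cover. Multiplying every $k_{i,a}$ by $K$ multiplies the margin by $K$.

**Theorem 4.1 (Stabilizing Schedules).** *Let $(A,B)$ be stabilizable and let $\theta$ be observing. Put $\Gamma_n=11(4+n\ln4n)$.*

1. *If a stabilizing policy exists, then $v(\theta)>1$.*
2. *If $v(\theta)>\Gamma_n$, then a stabilizing policy exists, and each of its queries uses equally spaced thresholds.*

The proof occupies Sections 4.2 and 4.3. We first record two properties of the margin.

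**Lemma 4.2.** *Let $\theta$ be observing. Suppose that some weights and some $v>0$ satisfy, for each $z\in\mathcal E_u$,*
$$v\,m_q|C_{a_q}z|\le\sum_{q'\prec q}k_{q'}m_{q'}|c_{q'}A^{-t_q}z|+o(1)\qquad(t_q\to\infty).$$
*Then $v(\theta)\ge v$.*

*Proof.* See Appendix A. ∎

**Proposition 4.3.** *For a periodic schedule, the weights in (2) can be taken periodic. For fixed $v$ and $H$, their existence is a finite linear feasibility problem.*

*Proof.* The system (2) is linear in $m$ and is preserved when $m$ is shifted by a period. The Cesàro averages of these shifts have a pointwise convergent subsequence, whose limit is periodic.

The right side of (2) is the support function of a zonotope. Thus (2) says that $v\,m_qc_q=\sum_{q'\in\mathcal P_H(q)}y_{qq'}c_{q'}$ for some $|y_{qq'}|\le k_{q'}m_{q'}$. It suffices to impose this over one period, with the normalization $m_q\ge1$. ∎

### 4.2 The Necessary Condition

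Fix a policy. Let $f_q(\cdot\mid\mathcal F_{t_q})$ be the conditional density of $Y_q$, and put
$$m_q=\mathsf E\sup_yf_q(y\mid\mathcal F_{t_q})\le(2\pi V_q)^{-1/2}.$$

**Lemma 4.4.** *For every $x\in\mathcal E$ and every $\mathcal F_{t_q}$-measurable $y$,*
$$\mathsf P\big(y-|c_qx|<C_{a_q}X_{t_q}\le y\big)\le|\Sigma_x^{-1/2}x|+\sum_{q'\prec q}k_{q'}m_{q'}|c_{q'}x|.\tag{3}$$

*Proof.* We may assume $c_qx\ge0$. Run the closed loop from $X_0$ and from $X_0+x$, with the same noises and seed. Let $(Z,y)$ and $(\tilde Z,\tilde y)$ be the values of $(C_{a_q}X_{t_q},y)$ in the two runs. Let $\mathcal D$ be the event that some $q'\prec q$ receives different answers.

On $\mathcal D$, take such a $q'$ with the smallest $t_{q'}$. All its predecessors have equal answers in the two runs. Its thresholds and the earlier inputs therefore agree, and the measured values differ by exactly $c_{q'}x$. A threshold must lie between $Y_{q'}$ and $Y_{q'}+c_{q'}x$. For a given $q'$, this has probability at most $k_{q'}m_{q'}|c_{q'}x|$. So $\mathsf P(\mathcal D)$ is at most the sum in (3).

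Outside $\mathcal D$ we have $\tilde y=y$ and $\tilde Z=Z+c_qx$. Consequently, in every case,
$$1_{\{Z\le y\}}-1_{\{\tilde Z\le\tilde y\}}\ge1_{\{y-c_qx<Z\le y\}}-1_{\mathcal D}.$$
The mean of the left side is at most the total variation distance between $X_0$ and $X_0+x$, which is at most $|\Sigma_x^{-1/2}x|$. ∎

*Proof of Theorem 4.1(1).* Under a stabilizing policy, $\mathsf EY_q^2\le\bar y^2$ for some constant $\bar y$. Hence $\frac34\le\mathsf P(|Y_q|\le2\bar y)\le4\bar ym_q$. So the $m_q$ are weights, with a lower bound $\underline m>0$.

Fix $x$ with $c_qx\ne0$, and let $b$ be the right side of (3) divided by $|c_qx|$. Scaling $x$ shows that $C_{a_q}X_{t_q}$ falls in any $\mathcal F_{t_q}$-measurable interval of deterministic length $l$ with probability at most $bl$.

Let $\varphi$ be the density of the sensor noise, and let $l(u)$ be the length of the interval $\{\varphi>u\}$. Then $\int_0^\infty l=1$. If $y^*$ is a conditional mode of $Y_q$, we get
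$$m_q=\mathsf E\,\varphi(y^*-C_{a_q}X_{t_q})\le\int_0^\infty\min\{1,b\,l(u)\}\,du.$$
In particular $b\ge m_q\ge\underline m$, and therefore
$$\frac{m_q}b\le\int_0^\infty\min\{1/\underline m,\,l(u)\}\,du\le\beta<1.$$
The strict inequality holds because $l$ is unbounded. One $\beta$ serves all of the finitely many outputs.

Thus $\beta^{-1}m_q|c_qx|$ is at most the right side of (3). Take $x=A^{-t_q}z$ with $z\in\mathcal E_u$. The term $|\Sigma_x^{-1/2}x|$ tends to zero, and Lemma 4.2 gives $v(\theta)\ge1/\beta>1$. ∎

### 4.3 A Stabilizing Policy

We first solve a noiseless search problem, in which query $q$ measures $c_qx$ for an unknown $x\in\mathcal E$.

**Proposition 4.5.** *Let $\theta$ be observing, with $v(\theta)>\Gamma_n$. There are constants $\gamma>1$ and $K_0$ with the following property. For every $s\ge0$ and $L\ge H_0$, a randomized search using the queries with $s\le t_q<s+L$ returns an $\hat x$ with $|A^s\hat x|\le1$ and*
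$$\mathsf E|A^{s+L}(x-\hat x)|^3\le K_0\gamma^{-3L}\qquad\text{whenever }|A^sx|\le1.$$

*Proof.* Let $\mathcal K_q$ be the closure of the set of points $x'$ with $|A^sx'|\le1$ that agree with the answers of the search queries preceding $q$. This set is convex and contains $x$, and $\mathcal K_q\subseteq\mathcal K_{q'}$ when $q'\prec q$. Write $c_q\mathcal K_q=[o_q,o_q+w_q]$. Place the thresholds at
$$o_q+(j+u_q)\,w_q/k_q,\qquad j=0,\dots,k_q-1,$$
where the dithers $u_q$ are independent and uniform on $[0,1]$. Let $\hat x$ be any point of the initial set that agrees with all the answers.

Choose $v>\Gamma_n$, weights and $H\ge H_0+\bar d$ satisfying (2). Choose $\gamma>1$ with $v\gamma^{-H}\ge\Gamma_n$, and put $\mu_q=\varepsilon\gamma^{t_q-s}m_q$. Take $\varepsilon>0$, independent of $s$, so small that $\mu_qw_q\le1$ whenever $t_q<s+H$. With $p=3+n\ln4n$, we claim that
$$\mathsf P(\mu_qw_q>u)\le u^{-p}\qquad(u>0).\tag{4}$$

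We use induction on $t_q$. The claim is clear for $t_q<s+H$. For later queries put
$$\|h\|=\sum_{q'\in\mathcal P_H(q)}k_{q'}\mu_{q'}|c_{q'}h|.$$
This is a norm by (1), and (2) gives $\Gamma_n\mu_q|c_qh|\le\|h\|$. Set $y=\Gamma_nu/2$. If $\mu_qw_q>u$, some point of $\mathcal K_q$ is at distance more than $y$ from $x$ in this norm. By convexity, there is then an $h$ with $\|h\|=y$ and $x+h\in\mathcal K_q$.

Take a basis $e_1,\dots,e_n$ as in Fact 1. In its coordinates, the sphere $\|h\|=y$ lies in $[-y,y]^n$. Divide this box into $(4n)^n$ cubes of side $y/(2n)$. Fix a cube $\mathcal C$ that meets the sphere, say at $h_0$, and put $b_{q'}=\min_{h\in\mathcal C}|c_{q'}h|$. Then $b_{q'}\ge|c_{q'}h_0|-\frac y{2n}\sum_i|c_{q'}e_i|$, so
$$\sum_{q'\in\mathcal P_H(q)}k_{q'}\mu_{q'}b_{q'}\ge y-\frac y{2n}\sum_i\|e_i\|=\frac y2.$$

If $b_{q'}>0$, then $c_{q'}h$ has a constant sign on $\mathcal C$. Extend the thresholds of $q'$ to an infinite lattice. The distance from $c_{q'}x$ to the next lattice point in the direction of that sign is $\xi_{q'}w_{q'}/k_{q'}$. Here $\xi_{q'}$ is uniform and independent of the earlier dithers, while $w_{q'}$ is a function of them. If $w_{q'}=0$ or $b_{q'}=0$, put $\xi_{q'}=u_{q'}$.

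Suppose that $x+h\in\mathcal K_q$ for some $h\in\mathcal C$. Both $x$ and $x+h$ lie in $\mathcal K_{q'}$. A lattice point strictly between $c_{q'}x$ and $c_{q'}(x+h)$ would therefore be an actual threshold, and it would exclude $x+h$ from $\mathcal K_q$. Hence
$$(\mu_{q'}w_{q'})\,\xi_{q'}\ge k_{q'}\mu_{q'}b_{q'}\qquad\text{for all }q'\in\mathcal P_H(q).$$
Order these queries by $t_{q'}$. Lemma 2.1, the induction hypothesis and a union bound over the cubes give
$$\mathsf P(\mu_qw_q>u)\le(4n)^n\Big(\frac{2(p+1)}y\Big)^p\le\Big(\frac{4e(p+1)}{\Gamma_nu}\Big)^p\le u^{-p},$$
because $(4n)^n\le e^p$ and $\Gamma_n=11(p+1)$. This proves (4).

Since $p>4$, (4) yields $\mathsf Ew_q^3\le4\mu_q^{-3}$. Finally $|c_q(x-\hat x)|\le w_q$, and (1) applied to the last $H_0$ steps proves the proposition. ∎

Appendix B alternates this search with a magnitude test and so completes the proof of Theorem 4.1(2).

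### 4.4 The Cost of a Schedule

Now fix a horizon $T$ and a schedule with at most one quantizer per step. No stabilizability or observability is needed here. Let $P_T=Q_2$ and
$$L_t=(R+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A,\qquad N_t=L_t^\top(R+B^\top P_{t+1}B)L_t,$$
$$P_t=Q_1+A^\top P_{t+1}A-N_t.$$

Let $\omega\sim\mathcal N(0,I)$ generate $X_0,W_0,\dots,W_{T-1}$. Up to the known effect of the inputs, $X_t=\Phi_t\omega$ and $Y_q=g_q^\top\omega+\nu_q$ for deterministic $\Phi_t$ and $g_q$. Number the queries in order of arrival. Let $i(q)<q$ be the number of predecessors of $q$, and let $j(t)$ be the number of answers delivered by time $t$. Starting from $\Pi_0=I$, define
$$\Delta_q=\frac{(g_q^\top\Pi_{i(q)}g_q+V_q)^{1/2}}{k_q},\quad\sigma_q^2=g_q^\top\Pi_{q-1}g_q+V_q,\quad\Pi_q^{-1}=\Pi_{q-1}^{-1}+\frac{g_qg_q^\top}{V_q+D_q}.\tag{5}$$

This is a Kalman update with an extra noise variance $D_q$. The step size $\Delta_q$ reflects the uncertainty when the query is issued, and $\sigma_q$ reflects the uncertainty when it arrives. We use two choices of $D_q$:
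$$D_q^-=\tfrac1{11}\Delta_q\min\{\Delta_q,\sqrt{V_q}\},\qquad D_q^+=76\,\Delta_q\min\{19\Delta_q,\sigma_q\}.$$
Each gives its own sequence $\Pi^\pm_q$ and a cost
$$J^\pm(\theta)=\operatorname{tr}(P_0\Sigma_x)+\sum_{t<T}\Big(\operatorname{tr}(P_{t+1}\mathcal W)+\operatorname{tr}(N_t\Phi_t\Pi^\pm_{j(t)}\Phi_t^\top)+\sum_{i\in\theta_t}\lambda_i\Big).$$

**Theorem 4.6 (Cost of a Schedule).** *For every schedule with at most one quantizer per step,*
$$J^-(\theta)\le J^*(\theta)\le J^+(\theta),$$
*and a certainty-equivalent controller meets the upper bound. Moreover, let*
$$\chi=\max\Big\{1,\ \max_q\frac{\min\{\Delta_q,\sigma_q\}}{\sqrt{V_q}}\Big\},$$
*evaluated along the lower recursion. If all numbers of thresholds are multiplied by an integer $K\ge836\chi$, the resulting $J^+(\theta)$ is at most the original $J^-(\theta)$.*

*Proof.* See Appendix C. ∎

### 4.5 Quantizer Selection

A schedule that minimizes $J^-$ can be found offline. With $K$ times as many thresholds at the same prices, Theorem 4.6 makes it at least as good as every offline schedule of the original quantizers with at most one per step, under every policy. Similarly, by Theorem 4.1, the least long-run price of stabilization over observing schedules lies between the infima of the price over $\{v(\theta)>1\}$ and over $\{v(\theta)>\Gamma_n\}$.

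An *adaptive* selector chooses its quantizer as a function of $\mathcal F_t$. Let $\theta^{\rm all}$ use every quantizer at every step. Let $\theta^{\rm rr}$ cycle through the quantizers, using each for $n$ consecutive steps. Let $\rho$ be the spectral radius of $A$.

**Corollary 4.7.** *Let $(A,B)$ be stabilizable and let $\theta^{\rm all}$ be observing. Put $\Gamma'=(2e(M+1)\rho^{M+1})^n$. If some adaptive selector admits a stabilizing policy, then so does $\theta^{\rm rr}$ with $\lceil\Gamma'\Gamma_n\rceil$ times as many thresholds.*

*Proof.* An adaptive policy is a policy for $\theta^{\rm all}$ that ignores some answers. By Theorem 4.1 and Proposition 4.3, (2) holds for $\theta^{\rm all}$ with some $v>1$ and time-invariant weights. By the Cayley–Hamilton theorem, $\theta^{\rm rr}$ is observing.

Let $f_j=C_aA^jz$ with $z\in\mathcal E_u$. Expand the monomial of degree $j$ by Newton interpolation at the $n$ eigenvalues of $A$ on $\mathcal E$. The divided difference of order $l$ has modulus at most $\binom jl\rho^{j-l}$. The coefficients of the corresponding Newton polynomial have modulus at most $(2\rho)^l$. With $L=n(M+1)$, it follows that for every $s$
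$$\sum_{j=0}^{L-1}|f_{s+j}|\le\rho^L2^n\sum_{l=1}^n\binom Ll\ \sum_{j=0}^{n-1}|f_{s+j}|\le\Gamma'\sum_{j=0}^{n-1}|f_{s+j}|.$$

Extend $\theta^{\rm rr}$ periodically to negative times. Every time before $t-d_i$ lies in $[s,s+L)$ for some block $[s,s+n)$ of quantizer $i$ that lies wholly before $t-d_i$. So, with the same weights, the sum in (2) for $\theta^{\rm all}$ is at most $\Gamma'$ times the sum over the whole past of $\theta^{\rm rr}$. Negative times contribute $o(1)$ as $t\to\infty$. Lemma 4.2 gives $v(\theta^{\rm rr})>1/\Gamma'$, and Theorem 4.1(2) applies after scaling. ∎

### 4.6 Discussion and Remarks

**Remark 4.8.** The factor $\Gamma_n$ cannot be replaced by $o(\sqrt n)$. By [21], there are $\delta>0$ and polynomials $f$ of degree $n-1$, with coefficients $\pm1$, such that $|f|\ge\delta\sqrt n$ on the unit circle. Take a minimal single-output plant with characteristic polynomial $\zeta^n-f(\zeta)$ and $\mathcal W\succ0$, and one undelayed quantizer with $k$ thresholds.

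The Cayley–Hamilton identity gives (2) with $m_q=1$ and $v=k$. By Jensen's formula, the product of the moduli of the unstable eigenvalues is at least $\delta\sqrt n-1$. So for large $n$ and $k=\lfloor\delta\sqrt n\rfloor-3$, no stabilizing policy exists [3], although the margin is at least $k$.

**Remark 4.9.** The necessary condition and the bound $J^-$ also cover quantizers whose thresholds are fixed. The sufficient condition and the bound $J^+$ need movable thresholds. Corollary 4.7 concerns stabilizability only and does not preserve the price.

## 5. Special Cases

### 5.1 Single Output and Constant Delay

Let one quantizer with $k$ thresholds and delay $d$ act at every step on a detectable single-output plant with $\mathcal E_u\neq0$. Proposition 4.3 and Lemma 4.2 give $v(\theta)=k/\kappa_d$, where
$$\kappa_d=\sup_{0\ne z\in\mathcal E_u}\frac{|Cz|}{\sum_{j>d}|CA^{-j}z|}.$$
By $\ell^1$–$\ell^\infty$ duality, $\kappa_d$ is the least value of $\sup_j|y_j|$ such that $1-\sum_{j>d}y_j\zeta^{-j}$ vanishes at the eigenvalues outside the unit circle, with multiplicity.

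For a stabilizable plant, $k>\kappa_d$ is therefore necessary and $k>\Gamma_n\kappa_d$ is sufficient. The governing quantity is the *largest* coefficient of a predictor. Worst-case designs such as [7] pay for the *sum* of the moduli of its coefficients.

### 5.2 One Unstable Mode

For a single real unstable eigenvalue of modulus $\rho$, we obtain $\kappa_d=\rho^d(\rho-1)$. The equation $\kappa_d=k$ is the characteristic equation of the delayed-search recursion in [12, 13], so the margin is consistent with that theory. The least sum of predictor coefficients is $\rho^{d+1}$. Its ratio to $\kappa_d$ is unbounded as $\rho\downarrow1$.

## 6. An Example

Take
$$A=\begin{bmatrix}2&1\\0&2\end{bmatrix},\qquad B=I,\qquad C=\begin{bmatrix}1&0\end{bmatrix}.$$
Then $CA^{-j}z=(a+bj)2^{-j}$, where $a=Cz$ and $b$ are arbitrary. Let quantizer 1 have delay $d$ and $d\,2^d$ thresholds. Let quantizer 2 have delay $2d$ and $d\,4^d$ thresholds.

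The choice $a=1$, $b=-1/(d+1)$ shows that $\kappa_d\ge(d+1)2^d$. Each quantizer, used alone at every step, therefore has margin below $1$ and cannot stabilize the plant.

Now alternate the two quantizers, and take $m_q=1$ and $d\ge4$. Every sufficiently late query has a predecessor from quantizer 1 at a lag $j_1\in\{d+1,d+2\}$, and one from quantizer 2 at a lag $j_2\in\{2d+1,2d+2\}$. Together they contribute to the right side of (2) at least
$$\frac d4\big(|a+bj_1|+|a+bj_2|\big)\ge\frac d4\cdot\frac{j_2-j_1}{j_2}\,|a|\ge\frac d{12}|a|.$$
Hence $v(\theta)\ge d/12$, and the alternating schedule stabilizes the plant when $d>12\Gamma_2$. Its answers arrive out of order. Its advantage over either quantizer alone grows without bound in $d$, for one fixed second-order plant.

## 7. Conclusions

For output quantizers whose thresholds are placed from delivered data, one system of linear inequalities decides which observing schedules stabilize a linear Gaussian plant, up to a factor $O(n\log n)$ in the numbers of thresholds. Two offline Riccati recursions enclose the finite-horizon cost.

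Three questions remain open. The best factor in Theorem 4.1 lies between the orders $\sqrt n$ and $n\log n$. The cost bounds separate when $\chi$ is large. Finally, we have not determined how much adaptive selection can save in price.

## Appendix A. Proof of Lemma 4.2

Put $T_q^H(z)=\sum_{q'\in\mathcal P_H(q)}k_{q'}m_{q'}|c_{q'}A^{-t_q}z|$. Suppose that (2) fails for some $v'<v$ and every $H$. Then there are queries $q=q(H)$ with $t_q\ge H$, and unit vectors $z_H\in\mathcal E$, such that $T_q^H(z_H)<v'm_q|C_{a_q}z_H|$.

Pass to a subsequence on which $z_H\to z$ and $a_q=a$. For each fixed $H'$, the functions $T_q^{H'}$ are uniformly Lipschitz, so
$$T_q^{H'}(z)\le v'm_q|C_az|+o(1)\qquad(H\to\infty).$$
By (1), the left side is at least a fixed positive multiple of $\sum_{j=H_0+\bar d}^{H'}|A^{-j}z|$. It follows that $C_az\ne0$ and $\sum_j|A^{-j}z|<\infty$. In particular $z\in\mathcal E_u$.

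The hypothesis of the lemma now gives
$$(v-v')m_q|C_az|\le\text{const}\cdot\sum_{j>H'}|A^{-j}z|+o(1).$$
Letting $H\to\infty$ and then $H'\to\infty$ gives a contradiction. ∎

## Appendix B. Proof of Theorem 4.1(2)

The controller keeps an estimate with $\hat X_0=0$ and $\hat X_{t+1}=A\hat X_t+BU_t$. At the end of certain cycles it corrects this estimate by a vector of $\mathcal E$. It applies $U_t=-F\hat X_t$, where $A-BF$ is stable. With $e_t=X_t-\hat X_t$ we have $X_{t+1}=(A-BF)X_t+BFe_t+W_t$, so it suffices to bound $\mathsf E|e_t|^2$.

A cycle starting at time $s$ has a known scale $S\ge1$, initially $S=1$. Let $z$ be the component of $e_s$ in $\mathcal E$ along the stable subspace. During the cycle, $e_t$ and its $\mathcal E$-component are within $\eta_s$ of $A^{t-s}z$, and $Y_t-C\hat X_t$ is within $\eta_s$ of $CA^{t-s}z$. Here $\eta_s$ depends only on $X_0$, the noises and the maximal cycle length. The stable component of $e_t$ is never corrected, so $\sup_s\mathsf E\eta_s^3<\infty$.

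**The test.** Choose a basis among the functionals of the first $H_0$ steps of the cycle, and give them signs $\epsilon_q=1$. Write minus their sum as a combination of the functionals of the next $H_0$ steps. Give those functionals the signs of their coefficients.

If $\epsilon_qc_qA^{-s}z\le0$ for all these queries, then the basis functionals are nonpositive and have a nonnegative sum. This forces $z=0$. There are finitely many window patterns, so for some $\alpha_1\in(0,1)$,
$$\alpha_1|z|\le\max_q\epsilon_qc_qA^{-s}z\le|z|/\alpha_1.$$
The test *passes* if $\epsilon_q(Y_q-C_{a_q}\hat X_{t_q})\le S$ for all these queries. It needs one threshold per query, and its result is known after $L_0=2H_0+\bar d$ steps.

Set
$$G=3/\alpha_1,\qquad a=\|A^{L_0}\|+G+1,\qquad\Lambda=8a^3,\qquad K_1=8\Lambda^2G^3.$$

**The cycle.** If the test fails, the cycle ends and the new scale is $S'=\Lambda S$.

If it passes, draw a fresh $\zeta$ uniformly from the unit ball of $\mathcal E$. Run the search of Proposition 4.5 for $L$ steps, for the point whose value at time $s+L_0$ is
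$$z^\circ=\frac12\Big(\frac{A^{L_0}z}{aGS}+\zeta\Big).$$
A threshold for $z^\circ$ translates affinely into a threshold for $Y_q$. Queries with $c_q=0$ are ignored. If noise makes the answers inconsistent, the search returns zero. After $\bar d$ further steps, correct $\hat X$ by the resulting estimate and set $S'=\max\{1,S/4\}$.

**The drift.** Let $\Psi=S^2+K_1|z|^3/S$, and let primes denote values at the start of the next cycle. Condition on $X_0$, all noises and all earlier randomness. Let $\delta\le\alpha_1/2$. There are three cases.

*Case 1: $\eta_s\le\delta(S+|z|)$ and the test fails.* Then $|z|/\alpha_1\ge S-\eta_s$, so $S\le G|z|$ and $|z'|\le a|z|$. Therefore
$$\Psi'\le\Big(\Lambda^2G^3+\frac{K_1a^3}\Lambda\Big)\frac{|z|^3}S\le\frac\Psi4.$$

*Case 2: $\eta_s\le\delta(S+|z|)$ and the test passes.* Then $\alpha_1|z|\le S+\eta_s$, so $|z|\le GS$ and $|z^\circ|\le1$. In the units of the search, the noise is at most $\delta$.

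Given the dithers, the noiseless search has a number of possible thresholds bounded in terms of $L$. Because of $\zeta$, the probability that a queried value lies within $\delta$ of one of them is $O_L(\delta)$. Outside this event, the noisy and noiseless searches coincide. On this event, $|z'|=O_L(S)$. Hence
$$\mathsf E|z'|^3\le\big(K_2\gamma^{-3L}+O_L(\delta)\big)S^3,$$
where $K_2$ is independent of $L$. Choose $L$ large and then $\delta$ small. This gives
$$\mathsf E\Psi'\le1+\frac{S^2}{16}+\frac{4K_1\mathsf E|z'|^3}S\le1+\frac\Psi4.$$

*Case 3: $\eta_s>\delta(S+|z|)$.* Then $S'$ and $|z'|$ are $O(\eta_s)$, and $S'\ge1$. So $\Psi'=O(1+\eta_s^3)$.

Let $\psi_t=\mathsf E[\Psi\,1_{\{\text{a cycle starts at }t\}}]$, with $\psi_t=0$ for $t<0$. Cycles have one of the two lengths $L_0$ and $L_1=L_0+L+\bar d$. The three cases give
$$\psi_t\le\tfrac14(\psi_{t-L_0}+\psi_{t-L_1})+\text{const}.$$
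Thus $\psi_t$ is bounded. Since $|z|^2\le\Psi$,
$$\mathsf E|e_t|^2\le\text{const}\cdot\sum_{t-L_1<s\le t}(\psi_s+\mathsf E\eta_s^2),$$
which is bounded as well. ∎

## Appendix C. Proof of Theorem 4.6

By completion of squares, the cost of any policy is at least the expression defining $J^\pm$ with $\Pi_j^\pm$ replaced by
$$\Sigma_j=\mathsf E\operatorname{Cov}(\omega\mid\text{the seed and the first }j\text{ answers}).$$
Equality holds when $U_t=-L_t\mathsf E[X_t\mid\mathcal F_{t+1}]$. The effect of the inputs on $Y_q$ is known when its thresholds are placed, so we subtract it. Each $\nu_q$ enters only one query, and is independent of $\omega$ and of the earlier arrivals.

**Lower bound.** The scores of successive answers are martingale differences. So the first $j$ answers give the joint Fisher matrix
$$\mathcal J_j=I+\sum_{q\le j}\frac{V_q-E_q}{V_q^2}\,g_qg_q^\top.$$
Here $E_q=\mathsf E(\nu_q-\hat\nu_q)^2$, and $\hat\nu_q$ is the conditional mean of $\nu_q$ given $\omega$, the seed and the first $q$ answers. By Fact 3, it suffices to prove $\mathcal J_j^{-1}\succeq\Pi_j^-$. We use induction and drop the index $q$.

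Let $r^2=g^\top\mathcal J_{i(q)}^{-1}g+V$, so that $r\ge k\Delta$. Move $(\omega,\nu)$ in the direction $(\mathcal J_{i(q)}^{-1}g,V)/r^2$. Then $Y$ changes at unit speed, and the joint score of $(\omega,\nu)$ and the first $i(q)$ answers in this direction has variance $r^{-2}$. Integration by parts gives $\mathsf E\,b'(Y)\le\sup|b|/r$ for any bounded Lipschitz $b$, which may depend on those answers and the seed.

Let $b'$ be the indicator of the $\varepsilon$-neighborhood of the thresholds, with $b$ centered so that $|b|\le k\varepsilon$. Then $Y$ lies in this neighborhood with probability at most $\pi:=\varepsilon/\Delta$.

Take $u=\min\{\Delta,\sqrt V\}$ and $\varepsilon=u/2$, so that $\pi\le\frac12$. Let $\psi=\min\{1,\operatorname{dist}(Y,\text{thresholds})/\varepsilon\}$. This function vanishes wherever $\hat\nu$ jumps. Gaussian integration by parts therefore gives
$$\mathsf E\big[(\nu-\hat\nu)(\psi\nu/V-\psi')\big]=\mathsf E\psi\ge1-\pi,$$
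$$\mathsf E(\psi\nu/V-\psi')^2=\frac{\mathsf E\psi^2}V+\mathsf E\psi'^2\le\frac1V+\frac\pi{\varepsilon^2}.$$
By the Cauchy–Schwarz inequality, and because $(1-\pi)^{-2}\le\min\{1+6\pi,4\}$,
$$\frac1E-\frac1V\le\frac{6\pi}V+\frac{4\pi}{\varepsilon^2}\le\frac{11}{\Delta u}=\frac1{D^-}.$$
This is equivalent to $(V-E)/V^2\le1/(V+D^-)$, which completes the induction.

**Upper bound.** Let $\mathcal G_j$ be generated by the first $j$ answers and their dithers. Let $\bar Y$ and $s^2$ be the conditional mean and variance of $Y=Y_q$ given $\mathcal G_{i(q)}$. Let $h$ be the quantile function of the density $\frac12(1+|y|)^{-2}$, so that $h'=2(1+|h|)^2$. With a fresh uniform dither $u$, put $u_j=(j+u)/k$ and use the thresholds
$$\tau_j=\bar Y+s\,h(u_j),\qquad j=0,\dots,k-1.$$

We prove $\Sigma_q\preceq\Pi_q^+$ by induction. Let $\hat\omega=\mathsf E[\omega\mid\mathcal G_{q-1}]$ and $\hat y=g^\top\hat\omega$. When the answer arrives, the controller can form
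$$\hat Y=\hat y+\frac sk\sum_jh'(u_j)\big(1_{\{Y>\tau_j\}}-1_{\{\hat y>\tau_j\}}\big).$$
The dither is independent of $(\omega,\nu_q,\mathcal G_{q-1})$. Averaging over it gives $\mathsf E_u\hat Y=Y$. Since $\hat Y-\hat y$ has the sign of $Y-\hat y$, we also have $\mathsf E_u|\hat Y-Y|\le2|Y-\hat y|$.

Up to sign, the sum is a Riemann sum of $h'$ over an interval. Each superlevel set of $h'$ there consists of at most two intervals. The number of grid points in an interval differs from $k$ times its length by at most one. Therefore
$$|\hat Y-Y|\le b:=\frac{4s(1+z)^2}k,\qquad z=\frac{\max\{|Y-\bar Y|,\,|\hat y-\bar Y|\}}s.$$

The answers confine the Gaussian variables to a polyhedron. Fact 2 and Jensen's inequality give $\mathsf E[z^4\mid\mathcal G_{i(q)}]\le18$. By the induction hypothesis, $\mathsf Es^2\le k^2\Delta^2$ and $\mathsf E(Y-\hat y)^2\le\sigma^2$. Hence $\mathsf Eb^2\le16(1+18^{1/4})^4\Delta^2\le(38\Delta)^2$, and
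$$\mathsf E(\hat Y-Y)^2\le\min\big\{\mathsf Eb^2,\ 2\mathsf E\,b|Y-\hat y|\big\}\le\min\{1444\Delta^2,\ 76\Delta\sigma\}=D^+.$$

The errors $\omega-\hat\omega$, $\nu_q$ and $\hat Y-Y$ are mutually uncorrelated. For any gain $f$, the estimator $\hat\omega+f(\hat Y-\hat y)$ thus has error covariance at most
$$(I-fg^\top)\Pi_{q-1}^+(I-fg^\top)^\top+(V+D^+)ff^\top.$$
The Kalman gain makes this equal to $\Pi_q^+$. The conditional mean does at least as well, so $\Sigma_q\preceq\Pi_q^+$.

**Comparison.** Suppose that the upper recursion with $K$ times as many thresholds is below the original lower recursion before query $q$. In terms of the quantities $\Delta,\sigma$ of the lower recursion, its extra noise variance at $q$ is at most
$$\frac{76}K\Delta\min\{\Delta,\sigma\}\le\frac{76\chi}K\Delta\min\{\Delta,\sqrt V\}\le D^-.$$
By (5) the ordering persists, which proves the last assertion. ∎
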